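# Synchronization and Freezing in a Directed Ring of Refractory Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much refractoriness is compatible with the synchronization of a directed ring of $N$ pulse-coupled oscillators [J.M.G. Vilar and Á. Corral, cond-mat/9807403]. The phase response curve vanishes during a fraction $\rho$ of the cycle and is smooth and positive, with positive slope, afterwards. The initial phases are independent and uniform. Synchronization is almost sure if and only if $N\rho\le1$. For larger rings we establish two opposite regimes. If the curve is continuous and $\rho$ is below a constant fixed by bounds on its derivatives, the ring synchronizes with probability at least $1-Ce^{-c/\rho}$, whatever its size. If $\rho>1/2$, or if the curve is steep enough for the given $\rho$, the ring freezes into a number of domains proportional to $N$, except with exponentially small probability.

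---

Heart cells, neurons and fireflies adjust their rhythms by exchanging brief pulses [1,2]. Such units are also refractory: for some time after firing they ignore their input. A phase mismatch that falls within this time is never corrected by the unit that carries it, and can only be removed by activity arriving from elsewhere. Activity, however, dies out as a population becomes ordered. It is therefore unclear whether local interactions can synchronize a large system of refractory units.

Mirollo and Strogatz proved that excitatory oscillators with an increasing phase response synchronize from almost every initial state when the coupling is all-to-all [3]. Kirk and Stone found that a refractory period can give that model open sets of asynchronous states [4]. The directed ring was studied by Díaz-Guilera, Pérez and Arenas [5], and Vilar and Corral [6] obtained for it the same sufficient condition as in the all-to-all case. Their key notion is *capture*: a unit that has been triggered by its neighbor fires with it forever. Their units are refractory only at the instant of reset.

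Later work on rings includes the local stability of waves [7] and global results for responses that delay as well as advance. For one such response, a directed ring with a single refractory unit synchronizes from every state exactly when the coupling strength exceeds $(N-2)/(N-1)$, its maximum being 1 [8]. Other global theorems concern chains and trees [9], and guarantees for random initial phases have been obtained for partly inhibitory responses on well-connected graphs [10]. We know of no result that decides the typical fate of a large excitatory ring with a finite refractory period.

In this Letter we show that the theorem of Ref. [6] fails on large rings for every refractory period of positive length, and that it can fail in two very different ways. In one regime the exceptional initial conditions have a small probability, uniformly in $N$. In the other they fill all but an exponentially small part of phase space.

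Consider $N\ge2$ units on a ring, with phases $\phi_i\in[0,1)$ that grow at unit speed. A unit whose phase reaches or exceeds 1 fires, or *spikes*, and is reset to 0. When unit $i-1$ fires,
$$\phi_i\to h(\phi_i)\equiv\phi_i+\Delta(\phi_i),$$
which may make unit $i$ fire at the same instant. We assume that $\Delta=0$ on $[0,\rho]$, with $0<\rho<1$, and that on $(\rho,1]$ the curve is positive and $C^2$, with
$$0<\gamma\le\Delta'\le\Gamma,\qquad|\Delta''|\le\Gamma,\qquad h(\rho+)<1 .$$
Define $\phi^\star$ by $h(\phi^\star)=1$, and put $I=(\rho,\phi^\star)$, $\ell=\phi^\star-\rho$ and $\lambda=1/(1+\gamma)$. Notice that $\ell\le\lambda$. The initial phases are independent and uniform.

Unit $i$ is *captured* when it first fires at the same instant as $i-1$. A unit that is never captured is a *wall*, and $W$ is the number of walls. As captures will be seen to be permanent, complete synchrony is reached in finite time exactly when $W=0$. Our results are the following.

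**(A)** *The ring synchronizes almost surely if and only if $N\rho\le1$.*

**(B)** *For every $\rho$ there is a $\gamma_0(\rho)$ such that, if $\rho>1/2$ or $\gamma\ge\gamma_0(\rho)$,*
$$P(W\ge cN)\ge1-Ce^{-cN},$$
*with $c,C>0$ depending only on $\rho$.*

**(C)** *Suppose that $\Delta$ is continuous, i.e., $\Delta(\rho+)=0$. There are $\rho_0,c,C>0$, depending only on $\gamma$ and $\Gamma$, such that for $\rho\le\rho_0$ and all $N$ and $k$,*
$$P(W\ge k)\le Ce^{-ck},\qquad P(W=0)\ge1-Ce^{-c/\rho}.$$

The ramp $\Delta(\phi)=\gamma\max(\phi-\rho,0)$ displays both regimes. For $\gamma=1$ and small $\rho$, rings of every size synchronize with probability close to one. With the same $\rho$ and large $\gamma$, large rings almost never do.

The proof has three parts. The first describes the response of a single unit and the final states, and gives (A). The second derives (B) from a conservation law. The third and longest proves (C) by following the dynamics in space instead of time.

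We begin with the intervals between spikes. Give unit $i$ a *virtual* spike at time $-\phi_i(0)$, which sends no pulse. Then *every interval between consecutive spikes of a unit has length in $[\phi^\star,1]$.* The upper bound is clear. For the lower bound, order the spikes within each avalanche causally, and take the first spike that closes an interval shorter than $\phi^\star$. The unit received at most one pulse after this interval began, since two pulses would enclose a short interval closed earlier. Without a pulse the length is 1. With a pulse at phase $x$ it is $x$ if $x\ge\phi^\star$, and $1-\Delta(x)\ge\phi^\star$ otherwise. This is a contradiction.

In particular, after $i-1$ and $i$ fire together, the next pulse finds $i$ at a phase of at least $\phi^\star$. Captures are thus permanent, as in Ref. [6].

Let $s_1<s_2<\dots$ be the real spikes of unit $i-1$, and let
$$d_k=1-(s_{k+1}-s_k)\in[0,1-\phi^\star].$$
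With braces denoting the fractional part, put $x_1=\{\phi_i(0)+s_1\}$ and, as long as $0<x_k<\phi^\star$,
$$x_{k+1}=h(x_k)-d_k. \tag{1}$$
A unit that meets pulse $k$ at phase $x_k\in(0,\phi^\star)$ is due to fire at $s_k+1-h(x_k)=s_{k+1}-x_{k+1}$. If $x_{k+1}>0$ it does so, and meets the next pulse at phase $x_{k+1}$. If $x_{k+1}\le0$, that pulse finds it at phase $1+x_{k+1}\ge\phi^\star$ and captures it.

Capture therefore occurs at the first index $K$ with $x_K\notin(0,\phi^\star)$. The spikes of unit $i$ are
$$r_k=s_k-x_k\quad(k\le K,\ x_k>0),\qquad\text{followed by }s_K,s_{K+1},\dots, \tag{2}$$
where $r_1$ may be virtual. Once $x_k\le\rho$, Eq. (1) reads $x_{k+1}=x_k-d_k$, so the sequence never returns to $I$.

We now show that, almost surely, every wall eventually receives all its pulses while refractory. Reference [6] varies one phase against a given sequence of pulses. On a ring that sequence depends on the phase being varied, so we use the volume in all the phases, as in Ref. [3].

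Captured units merely relay spikes. The uncaptured ones thus form a smaller ring with the same rules. In the variables $\psi_j=\phi_j-t \bmod 1$, a pulse from $j'$ to $j$ acts as $\psi_j\to\psi_{j'}+h(\{\psi_j-\psi_{j'}\})$, and a capture deletes a coordinate. Preimages of null sets under these maps are null, and there are countably many finite sequences of events. It is therefore enough to consider the set $S$ of states of a ring from which no capture ever occurs.

On $S$ the evolution up to time $t$ is injective, because it can be run backwards, undoing a pulse whenever a phase returns to 0. Its Jacobian is the product of $h'$ over all pulses. If $n(t)$ pulses have found their target nonrefractory, it follows that $\int_S(1+\gamma)^{n(t)}\le1$ for all $t$. Hence $n(\infty)<\infty$ almost everywhere on $S$, as claimed.

The differences $y_i(t)=\{\phi_i(t)-\phi_{i-1}(t)\}$ therefore become constant. They end in $(0,\rho]$ at walls and at 0 elsewhere. Since their sum is an integer, almost surely
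$$W=0\quad\text{or}\quad W\ge1/\rho. \tag{3}$$
This proves synchronization for $N\rho<1$. For $N\rho=1$, failure requires all final differences to equal $\rho$, which is a null event by the same preimage argument. For $N\rho>1$, the initial states with all $y_i\in(0,\rho)$ form a nonempty open set on which no pulse has any effect. This proves (A).

These states also limit how far (C) can be improved. For small $\rho$ and $N=\lceil2/\rho\rceil$, requiring $|y_i(0)-1/N|<1/N^2$ for $i=2,\dots,N$ gives
$$P(W>0)\ge(2/N^2)^{N-1}\ge e^{-C\rho^{-1}\ln(1/\rho)} .$$
For a bound valid at all sizes, the exponent in (C) is thus optimal up to the logarithm.

The volume argument applies equally to the all-to-all network, with groups of equal phase in place of uncaptured units and simultaneous pulses applied in succession. Two surviving groups would meet each other's pulses at phases $x$ and $1-x$, both at most $\rho$. For $\rho<1/2$ that network therefore synchronizes almost surely, for every $N$ and $\gamma$, in contrast with (B).

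We turn to the second part. Our starting point is that, for any time $t$, almost surely
$$\rho W\ge\sum_i\big[y_i(t)-\mathbf 1(y_i(t)>\rho)\big]. \tag{4}$$
To see this, let $A_i$ be the total advance that pulses have given to unit $i$ since time $t$, each jump being cut at the threshold. Put $Y_i=y_i(t)+A_i-A_{i-1}$, so that $\sum_iY_i$ is conserved. The quantity $Y_i$ increases only at a pulse from $i-1$, and at that moment $\{Y_i\}$ is the phase of unit $i$. Hence $Y_i$ cannot increase while $\{Y_i\}\le\rho$, and it cannot cross an integer upwards.

The final value of $Y_i$ is thus at most 1. If $y_i(t)\le\rho$, it is at most $\rho$ for a wall, and it is an integer not exceeding 0 for any other unit. Summing gives Eq. (4).

We shall use Hoeffding's inequality [11]: a sum of $n$ independent variables, each confined to an interval of length 1, deviates from its mean by more than $\epsilon n$ with probability at most $2e^{-2\epsilon^2n}$. At $t=0$ the differences $y_2,\dots,y_N$ are independent and uniform, and each term of Eq. (4) has mean $\rho-1/2$. This proves (B) for $\rho>1/2$.

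For steep curves we apply Eq. (4) at $t=1$. Put
$$M=\lceil4/\rho^2\rceil+1,\qquad\beta=(\rho/2)^M,\qquad\delta=\frac{\rho\beta}{32M},\qquad\gamma_0=1/\delta .$$
Let $A_i$ now denote the advance during $[0,1]$. It is at most the number of spikes in that interval, hence at most $2/\rho$. If $y_i(0)\in(\rho/2,\rho)$, every nonzero jump of unit $i$ leaves $Y_i\le0$, and so
$$A_i\le\max(A_{i-1}-\rho/2,\,0).$$
Call $M$ consecutive units with $y_i(0)\in(\rho/2,\rho)$ a *shield*. The last two units of a shield run freely during $[0,1]$, and the last one contributes at least $\rho/2$ to Eq. (4).

Disjoint blocks of $M$ units among $2,\dots,N$ are shields independently, with probability $\beta$. Except with probability $Ce^{-cN}$, at least $\beta N/(2M)$ of them are shields, and the first one ends at a site $i_0\le\delta N$. The positive terms of Eq. (4) then add up to at least $8\delta N$.

To bound the negative terms, observe that a unit with $x_1\notin I$ never jumps without firing. Suppose that neither $i-1$ nor $i$ has $x_1\in I$. Then $y_i$ lies in $[0,\rho]$ just after the last spike of $i-1$ in $[0,1]$, and it stays constant until time 1. The number of negative terms is therefore at most twice the number of units with $x_1\in I$.

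For $i>i_0$, the spikes of $i-1$ in $[0,1]$ are determined by $\phi_1(0),\dots,\phi_{i-1}(0)$, as is the event $i>i_0$. Given these phases, $x_1$ is uniform and falls in $I$ with probability $\ell\le\delta$. By comparison with a binomial variable, at most $i_0+2\delta N\le3\delta N$ units have $x_1\in I$, except with probability $Ce^{-cN}$. Equation (4) then gives $\rho W\ge8\delta N-6\delta N$, which completes the proof of (B).

We come to the third part. From now on $\Delta$ is continuous and $\rho\le1/2$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\Gamma$ and may change from line to line. In particular, $\ell\ge(1-\rho)/(1+\Gamma)\ge c$ and $1-\phi^\star\ge\gamma\ell\ge c$.

The plan is to cut the ring and reveal the initial phases one by one. The first $i$ phases determine the spikes of unit $i$ up to a certain time, whatever the rest of the ring does. We shall show that this is enough to certify the capture of all but a few units in the half of the ring that is revealed last.

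We first need the distribution of $x_k$ for a fixed input and uniform $\phi_i(0)$. Let $Z_k=P(x_k\in I)$ and $Z_0=1$. Let $q_k$ be the density of $x_k$ on the event $x_{k-1}\in I$, with $q_1=1$ on $(0,1)$. Then
$$q_k\le CZ_k,\qquad q_k\ge cZ_k\ \text{ on }I,\qquad cZ_k\le Z_{k+1}\le Z_k,\qquad Z_{k+j}\le C\lambda^jZ_k. \tag{5}$$
This is the usual bounded distortion estimate for expanding maps. By continuity of $\Delta$, the map (1) sends $I$ onto $(\rho-d_k,1-d_k)\supset I$. Its inverse $f$ contracts by $\lambda$, and $q_{k+1}=(q_k/h')\circ f$. The Lipschitz constants $L_k$ of $\ln q_k$ on $I$ obey $L_{k+1}\le\lambda(L_k+\Gamma)$, so $L_k\le\Gamma/\gamma$. Moreover, $\sup q_{k+1}\le\lambda\sup_Iq_k$ and $\inf_Iq_{k+1}\ge\inf_Iq_k/(1+\Gamma)$. These facts give Eq. (5).

Define the *horizon* for a cut at unit 0 by $F_0=0$ and
$$F_i=\max\big(F_{i-1},\ \phi^\star+\text{last spike of unit }i\text{ strictly before }F_{i-1}\big), \tag{6}$$
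virtual spikes included. Since intervals have length at least $\phi^\star$, unit $i$ has no spike in $[F_{i-1},F_i)$. By induction, $F_i$ and the spikes of unit $i$ before $F_i$ are functions of $\phi_1(0),\dots,\phi_i(0)$ alone.

Call unit $i$ *unresolved*, and put $\chi_i=1$, if it is not captured before time $F_{i-1}$. Otherwise put $\chi_i=0$. Let $U_i=\chi_1+\dots+\chi_i$. Every wall is unresolved.

For $i\le N$ these quantities are the same functions of the phases on the ring as on an infinite chain $0,1,2,\dots$ whose unit 0 runs freely. We may therefore work on the chain. A cut can be made at any site. Since Eq. (6) is nondecreasing in $F_{i-1}$, an earlier cut always gives a horizon at least as large as a later one.

Consider one step, conditionally on the phases of the units before $i$. Write $F=F_{i-1}$ and $F'=F_i$, and let $s_1,\dots,s_n$ be the real spikes of unit $i-1$ before $F$. Put $p=P(\chi_i=1)$ and $z=Z_n$. Then
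$$0\le F'-F\le\chi_i,\qquad E[F'-F]\ge cz. \tag{7}$$
Indeed, for $n\ge1$ the time $\tau=F-s_n$ lies in $[\phi^\star,1]$. If the unit is resolved, its last spike before $F$ is $s_n$, so $F'=F$. On the other hand, suppose that $x_n\in I$ and
$$\tau-\phi^\star+\ell/2<1-h(x_n)<\tau-\rho .$$
Then the unit fires before $F$ and $F'>F+\ell/2$. This range has length $\ell/2$ and lies in $(0,1-\rho)$, the image of $I$ under $1-h$. By Eq. (5) it has probability at least $cz$. For $n=0$ we have $p=z=1$ and the phase at time $F$ is uniform, which gives the same conclusion.

The difficulty is that $p$ can greatly exceed $z$. A unit with $x_k\le\rho$ stays uncaptured as long as the $d_k$ are small, and it passes on intervals with $d=0$, which protect the units after it. To control this effect we give the known spikes the weights
$$v_k=\prod_{l=k}^{n-1}e^{1-Bd_l},\qquad V=\sum_{k=1}^nv_k\ge1,$$
with $V=1$ if $n=0$. Let $V'$ be the same quantity for the real spikes of unit $i$ before $F'$. We claim that, for suitable $B$ and $\rho_0$,
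$$V'\le CV,\qquad E[V'-V]\le-c\,pV+Cz. \tag{8}$$
This is a drift condition of Foster–Lyapunov type [12]. We require $B\rho_0\le1$, which ensures that
$$v_k\le e^{1-(k-m)}v_m\qquad\text{if }k\ge m\text{ and }d_m+\dots+d_{k-1}\le\rho. \tag{9}$$

Suppose that the unit is captured at $K\le n$. By Eq. (2), the spikes $s_K,\dots,s_n$ keep their weights, and the weight of $r_k$ is
$$w_k=v_ke^{1-B(1-x_k)}\quad\text{if }x_K\ge\phi^\star,\qquad w_k=v_ke^{Bx_k}\quad\text{if }x_K\le0. \tag{10}$$
If the unit is unresolved, its spikes before $F'$ are $r_1,\dots,r_n$ and possibly $r_{n+1}$. The weight of $r_k$ is then at most $v_ke^{1+B(x_k-x_n)}$ for $k\le n$, and that of $r_{n+1}$ is $1=v_n$.

Let $R$ be the total weight of the real $r_k$ for a resolved unit, and let $R=V'$ for an unresolved one. With $Q=e^{B+1}+1$, we have in all cases
$$V'\le V-\sum_{k\le n:\ x_k\in I}v_k+R,\qquad R\le Q\sum_{k\le n:\ x_k>0}v_k. \tag{11}$$
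This gives the first half of Eq. (8). The subtracted sum has mean
$$D=\sum_{k=1}^nZ_kv_k .$$
We bound $E[R]$ according to the first index $m\le n$ with $x_m\notin I$. In the four cases below, $C$ does not depend on $B$ or on the cutoffs $J$ and $J'$.

(i) If $x_m\ge\phi^\star$, then $w_k\le v_ke^{1-B(1-\phi^\star)}$ for $k<m$. For $k=m$ we integrate Eq. (10) against $q_m\le CZ_m$. Summed over $m$, the contribution is at most $(e^{1-cB}+C/B)D$.

(ii) If $x_m\le0$, summing Eq. (1) gives
$$x_k-\sum_{l=k}^{m-1}d_l\le-\Delta(x_{m-1})\le-\gamma(x_{m-1}-\rho).$$
Thus $w_k\le v_me^{m-k}e^{-B\gamma(x_{m-1}-\rho)}$. Since $q_{m-1}\le CZ_m$, the terms with $m-k\le J$ contribute at most $Ce^JD/B$.

For the other terms we use $x_l-\rho\le\lambda(x_{l+1}-\rho+d_l)$, valid for $l<m$. Iterating it gives
$$x_k\le\rho+\sum_{l=k}^{m-1}\lambda^{l-k+1}d_l .$$
Substituting $Bd_l=1+\ln v_{l+1}-\ln v_l$, we obtain
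$$\ln w_k\le1+\frac1\gamma+\sum_{j=k}^{m-1}(1-\lambda)\lambda^{j-k}\ln v_j+\lambda^{m-k}\ln v_m .$$
The coefficients of the logarithms add up to one, so convexity gives $w_k\le C\sum_{j=k}^m\lambda^{j-k}v_j$. For given $m$, the present case has probability at most $CZ_m\le C\lambda^{m-j}Z_j$. The terms with $m-k>J$ therefore contribute at most
$$C\sum_jZ_jv_j\sum_{\substack{k\le j\le m\\ m-k>J}}\lambda^{m-k}\le CD\sum_{l>J}(l+1)\lambda^l .$$

(iii) If $0<x_m\le\rho$, every later $k$ with $x_k>0$ satisfies the hypothesis of Eq. (9). Hence $R\le CQ\sum_{k\le m}v_k$. For given $m$ the probability is at most $C\rho Z_m$. By Eq. (5), the contribution is at most $C\rho QD$.

(iv) If there is no such $m$, the contribution is at most $QZ_nV$. We use $Z_n\le C\lambda^{n-k}Z_k$ for $n-k>J'$, and $v_k\le e^{n-k}$ otherwise. This gives the bound $CQ\lambda^{J'}D+CQe^{J'}z$.

Now choose $J$ large, then $B$ large, and finally $J'$ large and $\rho_0$ small, so that the coefficients of $D$ add up to at most $1/2$. All these choices depend only on $\gamma$ and $\Gamma$. Equation (11) gives $E[V'-V]\le-D/2+Cz$.

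It remains to compare $D$ with $pV$. Let $m$ now be the least index with $d_m+\dots+d_{n-1}\le\rho$. An unresolved unit cannot have entered $(0,\rho]$ before index $m$, so $p\le Z_{m-1}\le CZ_m$. By Eq. (9), $V\le C\sum_{k\le m}v_k$. Hence
$$D\ge Z_m\sum_{k\le m}v_k\ge c\,pV .$$
This proves Eq. (8) for $n\ge1$. For $n=0$ it is immediate, since then $V=V'=p=z=1$.

We can now pass from one step to many. Let $V_i$ be the total weight at site $i$. For integer $t\ge0$, let $G_t$ be the first site with $F_i\ge t$, and put $g_t=E[G_t]$. This mean is finite by Eq. (7), because $n$ is bounded, and hence $z$ is bounded below, while $F<t$.

For $0<a,b\le1$ and $\Lambda\ge1$ we have
$$(V'-\Lambda)e^{a(F'-F)}-(V-\Lambda)\le V'-V+2a\chi_iV'-a\Lambda(F'-F),$$
$$(V'+\Lambda)e^{b\chi_i-(F'-F)}-(V+\Lambda)\le V'-V+2b\chi_i(V'+\Lambda)-\tfrac12\Lambda(F'-F).$$
Take $a$ small, then $\Lambda$ large, then $b$ small. By Eqs. (7) and (8) and $V\ge1$, both right-hand sides have nonpositive conditional mean. Thus
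$$(V_i-\Lambda)e^{aF_i}\qquad\text{and}\qquad(V_i+\Lambda)e^{bU_i-F_i}$$
are supermartingales. Both are bounded below up to any $G_t$, and $t\le F_{G_t}<t+1$. Optional stopping of the first gives $E[V_{G_t}]\le\Lambda e^a$. The second then gives
$$E\exp\big[b\,(U_{G_{t'}}-U_{G_t})\big]\le Ce^{t'-t}\qquad(t'\ge t). \tag{12}$$
In other words, only a few units remain unresolved for each unit of time gained by the horizon.

Next we show that the horizon slows down geometrically. There is an integer $u$, depending only on $\gamma$ and $\Gamma$, such that
$$g_{t+u}\ge2g_t\qquad(t\ge1). \tag{13}$$
Put $\sigma_0=G_t$. Given $\sigma_j$, make a new cut there, and let $\sigma_{j+1}$ be the first site at which its horizon $\tilde F$ reaches $t$. A horizon depends only on the phases after its cut. The lengths of these cycles are therefore independent copies of $G_t$.

Within a cycle, $\tilde F_{i-1}<t\le F_{i-1}$. The original horizon thus covers at least $t-\tilde F_{i-1}-1$ more input spikes than the new one. Let $z_i$ and $\tilde z_i$ be the values of $z$ for the two horizons. Equation (5) gives $z_i\le C\lambda^{t-\tilde F_{i-1}}\tilde z_i$. Conditionally on the phases up to the start of the cycle, Eq. (7) then yields
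$$E\sum_{\rm cycle}z_i\le C\,E\sum_{\rm cycle}\lambda^{t-\tilde F_{i-1}}(\tilde F_i-\tilde F_{i-1})\le C\int_0^{t+1}\lambda^{t-f}\,df\le C .$$

Let $\nu$ be the number of $j\ge0$ with $\sigma_j<G_{t+u}$. We sum Eq. (8) over $G_t<i\le G_{t+u}$ and use Eq. (7) and $V\ge1$. This gives
$$u-1\le E[U_{G_{t+u}}-U_{G_t}]\le C\,E[V_{G_t}]+C\,E\sum_iz_i\le C(1+E[\nu]).$$
Hence $E[\nu]\ge2$ if $u$ is large enough.

The event $\sigma_j<G_{t+u}$ is independent of the length of the following cycle, so $E[\sigma_\nu]=g_t+g_tE[\nu]$ (Wald's identity). The last cycle ends no later than the site at which a cut made at $G_{t+u}$ reaches horizon $t$, so $E[\sigma_\nu]\le g_{t+u}+g_t$. Equation (13) follows.

We also need to locate $G_t$. For integers $L,t\ge1$,
$$P(G_t>L)\le g_t/L,\qquad P(G_t\le L)\le L/g_t. \tag{14}$$
The first bound is Markov's inequality. For the second, divide the chain into blocks of $L$ units, each with its own cut. Each block independently reaches horizon $t$ with probability $P(G_t\le L)$, and when one does, so does the original horizon. Thus $g_t\le L/P(G_t\le L)$.

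We finally return to the ring. Put $L=\lfloor N/2\rfloor$, and let $t_*$ be the largest integer with $g_{t_*}\le N$. For an integer $j\ge1$, put $t_-=\max(t_*-j,0)$ and $t_+=t_*+1+j$. By Eqs. (13) and (14), and since $G_0=0$,
$$P(G_{t_-}>L)+P(G_{t_+}\le N)\le4\cdot2^{-\lfloor j/u\rfloor}.$$
Outside these two events, $U_N-U_L\le U_{G_{t_+}}-U_{G_{t_-}}$. Equation (12) therefore gives
$$P(U_N-U_L\ge k)\le4\cdot2^{-\lfloor j/u\rfloor}+Ce^{2j-bk}.$$
For $j=\lceil bk/4\rceil$ the right-hand side is at most $Ce^{-ck}$.

The number of walls among the units $L+1,\dots,N$ is at most $U_N-U_L$. By rotational symmetry, the same tail bound holds for the walls among the remaining units. Thus $P(W\ge k)\le Ce^{-ck}$. By Eq. (3), $P(W>0)=P(W\ge1/\rho)\le Ce^{-c/\rho}$, and (C) is proved.

In summary, almost sure synchronization on the directed ring tolerates a refractory period of exactly $1/N$. For continuous curves, synchronization with high probability tolerates a short refractory period of fixed length, at every size. A period longer than half the cycle, or a sufficiently steep curve, leaves a positive density of frozen walls. The agreement between the ring and the all-to-all network found in Ref. [6] is thus lost for every $0<\rho<1/2$.

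We have not shown that a single critical value of $\rho$ separates the two regimes, nor whether the failure probability in (C) vanishes as $N\to\infty$. Statement (C) does not cover curves that jump at $\rho$, for which Eq. (5) can fail. The competition at work here, in which stored phase differences merge while being eroded, resembles the depinning model of Derrida and Retaux [13]. There too, one phase is detected by a first moment and the other by an exponential moment. The analogy suggests a transition of infinite order, which remains a conjecture for the ring.

---

[1] A.T. Winfree, *The Geometry of Biological Time* (Springer-Verlag, New York, 1980).

[2] C.S. Peskin, *Mathematical Aspects of Heart Physiology* (Courant Institute, New York, 1975), p. 268.

[3] R.E. Mirollo and S.H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[4] V. Kirk and E. Stone, Phys. Lett. A **232**, 70 (1997); see also C.-C. Chen, Phys. Rev. E **49**, 2668 (1994).

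[5] A. Díaz-Guilera, C.J. Pérez, and A. Arenas, Phys. Rev. E **57**, 3820 (1998).

[6] J.M.G. Vilar and Á. Corral, arXiv:cond-mat/9807403.

[7] P. Goel and B. Ermentrout, Physica D **163**, 191 (2002).

[8] F. Núñez, Y. Wang, and F.J. Doyle III, Automatica **52**, 202 (2015); arXiv:1403.2116, Theorem 9.

[9] H. Gao and Y. Wang, arXiv:1903.01651.

[10] J. Nishimura and E.J. Friedman, Phys. Rev. E **86**, 025201 (2012).

[11] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).

[12] S.P. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability* (Springer-Verlag, London, 1993).

[13] B. Derrida and M. Retaux, J. Stat. Phys. **156**, 268 (2014); arXiv:1401.6919.
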